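# Reverse KL Gets Stuck Between Modes: Sharp Separation Thresholds for $f$-Divergence Imitation with Gaussian Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse KL has been recommended for imitating multi-modal experts because its minimizer commits to one mode. We ask how far apart the modes must be before its *local* minima do the same. Our learner is a unit-covariance Gaussian with a free mean, and it minimizes the exact divergence. Our expert is a mixture of at most $k$ such Gaussians, with weights at least $k^{-2}$, in any dimension. In the worst case, reverse KL has a local minimum between the modes up to separation $(1+o(1))\,k/\sqrt{\log k}$, and has none beyond it. For Jensen-Shannon, the divergence behind GAIL, the threshold is only $(1+o(1))\sqrt{8k}$. No fixed $f$-divergence satisfying a mild smoothness condition improves on this, even in the leading constant. We also determine the order of the threshold for every power divergence.

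**Keywords:** imitation learning, $f$-divergences, local minima, lower bounds

## 1 Introduction

We study when a unimodal learner can be relied on to pick one mode of a multi-modal expert. Ke et al. [1] cast imitation learning as $f$-divergence minimization and advocate reverse KL (RKL) for this purpose. They hypothesize, and test on small problems, that its global optimum selects modes (their H1). They also hypothesize that its landscape is less prone to local minima than those of KL and Jensen-Shannon (JS) (their H3). Their variational algorithms use policy gradients, so the second property matters as much as the first. How strong a guarantee of this kind is possible?

Consider a slalom with 1023 obstacles and 1024 demonstrators, each of whom passes every obstacle eight standard deviations to its left or right. Behavior cloning with a fixed-variance Gaussian averages their paths and aims at every obstacle. One would expect fine-tuning with RKL to repair this. For a suitable choice of paths, however, the cloned policy is a strict local minimum of RKL. More data or a better discriminator cannot remove it, because it is a minimum of the exact objective.

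The reason lies in which rollouts determine the curvature. RKL averages over typical rollouts, and in high dimension these are barely aligned with any mode. JS concentrates on the rare rollouts that get halfway to a mode. The term that destabilizes an interpolating policy is therefore linear in the separation for RKL and quadratic for JS.

Our results concern a unit-covariance Gaussian learner and mixtures of at most $k$ unit-covariance Gaussians with weights at least $k^{-2}$ (Section 3). They are as follows.

1. We find the worst-case separation at which interpolating local minima disappear. It is asymptotic to $k/\sqrt{\log k}$ for RKL and to $\sqrt{8k}$ for JS. We also find its order for all power divergences (Sections 4.1 and 4.2).
2. We prove that JS is asymptotically optimal among fixed regular divergences. Letting the divergence depend on $k$ gains at most a constant factor (Section 4.3).
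3. We construct the slalom, which reverses the comparison of RKL with JS in H3 for large $k$. We also show that perturbed initializations are drawn back to the bad RKL minimum (Section 5).

## 2 Related Work

The $f$-divergence view of imitation is due to Ke et al. [1] and Ghasemipour et al. [2], building on GAIL [3] and $f$-GAN [4]. Recent theory studies misspecified imitation in Hellinger distance [5] and in RKL [6]. It asks how well an algorithm can compete with the best policy in a class. We instead grant exact access to the objective and ask where local search can stop.

That RKL seeks modes is classical [7]. Li and Farnia [8] give conditions on $f$ under which the best unimodal fit to a mixture identifies a mode. The best Gaussian fit can also jump as the order of a Rényi divergence varies [9]. These results concern global minimizers.

Landscapes have been analyzed when the learner is itself a mixture, under maximum likelihood [10] and under RKL [11, 12]. In the latter work, collapsing onto one mode is the failure to be avoided. Tyurin [13] proves convergence to a component for the reverse Fisher divergence, which is not an $f$-divergence.

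The closest work concerns extra maxima of the mixture *density*. Carreira-Perpiñán and Williams [14], extending an example of Duistermaat, found one at the center of a regular simplex. Edelsbrunner, Fasy and Rote [15] showed that its resilience to separation grows like the square root of the dimension. We borrow their configuration. The RKL gradient is a smoothed score, and Scarvelis et al. [16] observed that smoothing a mixture's score draws samples toward barycenters. To our knowledge, neither the nearly linear scale for RKL nor matching thresholds for local minima of $f$-divergences were known.

## 3 Problem Formulation

**Preliminaries.** The expert and the learner induce the distributions
$$\rho^*=\sum_i w_i\,\mathcal N(\mu_i,I),\qquad \rho_\theta=\mathcal N(\theta,I),\qquad \theta,\mu_i\in\mathbb R^d .$$
We call the $\mu_i$ *modes*. A *$k$-mode expert* has between $2$ and $k$ modes, each of weight $w_i\ge k^{-2}$. Its *separation* is $\Delta=\min_{i\ne j}|\mu_i-\mu_j|$. Logarithms are natural.

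This model arises in two ways. With horizon one and actions in $\mathbb R^d$, the trajectory and state-action distributions coincide and take this form. Alternatively, take horizon $d$, scalar actions, and the action history as the state. The learner plays $\mathcal N(\theta_t,1)$ at time $t$. The expert draws $i\sim w$ once and then plays $\mathcal N(\mu_{i,t},1)$. In that case $\rho^*$ and $\rho_\theta$ are the trajectory distributions.

**Regular divergences.** As in [1], the learner minimizes
$$D(\theta)=\int\rho_\theta(x)\, f\!\left(\frac{\rho^*(x)}{\rho_\theta(x)}\right)dx,\qquad f(1)=0 .$$
We call $f$ *regular* if it is $C^2$, $f''>0$, and the logarithm of
$$\omega(t)=e^{2t}f''(e^t)$$
is Lipschitz on $\mathbb R$. JS has $f(u)=u\log u-(u+1)\log\frac{u+1}2$ and $\omega(t)=e^t/(1+e^t)$. The *power divergence* of order $\alpha\in\mathbb R$ has $f''(u)=u^{\alpha-2}$ and $\omega(t)=e^{\alpha t}$. Up to scale, the orders $-1,0,\frac12,1$ give reverse $\chi^2$, RKL, squared Hellinger and KL. All of these are regular. Total variation is not.

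**Traps.** A *trap* is a local minimum of $D$ at distance at least $1$ from every mode. The *threshold* $\Delta_f(k)$ is the supremum of the separations of $k$-mode experts, in any dimension, that have a trap. The cutoff $1$ plays little role. Our traps are at distance at least $\Delta/2$ from all modes, while our upper bounds put every local minimum exponentially close to a mode.

**The simplex expert.** Put $a=\Delta/\sqrt2$. In the hyperplane $\mathbf 1^\perp\subset\mathbb R^k$, which we identify with $\mathbb R^{k-1}$, take the equally weighted modes
$$\mu_i=a\,(e_i-\mathbf 1/k),\qquad i=1,\dots,k.$$
They are pairwise $\Delta$ apart and at distance $R=a\sqrt{1-1/k}\ge\Delta/2$ from their *centroid* $0$. The centroid is the behavior cloning solution, since KL is minimized at the expert's mean.

## 4 Separation Thresholds for Divergence Minimization

Table 1 collects the results.

**Table 1.** Thresholds for a fixed divergence as $k\to\infty$.

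| Divergence | $\Delta_f(k)$ |
|---|---|
| Power, $\alpha<0$ | $\Theta(k)$ |
| Reverse KL | $(1+o(1))\,k/\sqrt{\log k}$ |
| Power, $0<\alpha<1$ | $(1+o(1))\sqrt{2k/(\alpha(1-\alpha))}$ |
| Jensen-Shannon | $(1+o(1))\sqrt{8k}$ |
| Power, $\alpha\ge1$, including KL | $\infty$ |
| Any regular $f$ | at least $(1-o(1))\sqrt{8k}$ |

### 4.1 Reverse KL

**Theorem 1 (Proof in Appendices B and C).** *Consider RKL.*

*(a) If $2\le\Delta<(k-1)/\sqrt{\log k}$, the centroid of the simplex expert is a trap with positive definite Hessian.*

*(b) Fix $\varepsilon>0$ and let $k$ be sufficiently large. For every $k$-mode expert with $\Delta\ge(1+\varepsilon)k/\sqrt{\log k}$, every local minimum is within $2e^{-\Delta^2/200}$ of a mode.*

Part (a) is a short computation. At the centroid, the trace of the Hessian is the dimension $k-1$ minus a correlation between the learner's noise and the modes. That correlation is at most $\Delta\sqrt{\log k}$.

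Part (b) says that no arrangement of modes or weights is asymptotically worse. We use a Gaussian Poincaré inequality to show that a trap at this scale must share its rollouts among $k^{1-o(1)}$ modes. Gaussian comparison then reduces the problem to the simplex.

### 4.2 Jensen-Shannon and the power divergences

**Theorem 2 (Proof in Appendix D).** *Consider the power divergence of order $\alpha\in(0,1)$, or JS with the convention $\alpha=\frac12$. Put $\kappa=\alpha(1-\alpha)$. Fix $\varepsilon\in(0,1)$ and let $k$ be sufficiently large in terms of $\alpha$ and $\varepsilon$.*

*(a) If $2\le\Delta\le(1-\varepsilon)\sqrt{2k/\kappa}$, the centroid of the simplex expert is a trap.*

*(b) For every $k$-mode expert with $\Delta\ge(1+\varepsilon)\sqrt{2k/\kappa}$, every local minimum is within $e^{-\kappa\Delta^2/4}$ of a mode.*

One might try to repair RKL by penalizing unsupported actions more heavily, that is, by taking $\alpha<0$. This raises the threshold further.

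**Theorem 3 (Proof in Appendices B and C).** *For the power divergence of order $\alpha<0$ there is $c_\alpha>0$ such that $c_\alpha k\le\Delta_f(k)\le128\sqrt{1-\alpha}\,k$ for all sufficiently large $k$. For $\alpha\ge1$ and $k\ge2$, $\Delta_f(k)=\infty$.*

### 4.3 A lower bound for every regular divergence

The framework of [1] leaves $f$ free. Could another choice beat JS?

**Theorem 4 (Proof in Appendix E).**

*(a) Fix a regular $f$ and $\varepsilon\in(0,1)$. If $k$ is sufficiently large and $2\le\Delta\le(1-\varepsilon)\sqrt{8k}$, the centroid of the simplex expert is a trap.*

*(b) For every $k\ge17$ there is a $k$-mode expert of separation $\sqrt{(k-3)/7}$ whose mean is a trap for all regular $f$ simultaneously.*

By (a), JS and squared Hellinger have the best possible leading constant. By (b), the order $\sqrt k$ cannot be improved even if a regular $f$ is chosen after seeing the expert.

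## 5 A Multi-modal Slalom

Let $k$ be a power of two. Delete the all-ones column from the Sylvester-Hadamard matrix of order $k$, and multiply the rows by $b>0$. This gives $k$ paths in $\{-b,b\}^{k-1}$, each passing $k-1$ obstacles on the center line with clearance $b$. The paths sum to zero, and any two differ in $k/2$ places. They therefore form a simplex expert with $\Delta=b\sqrt{2k}$. Its centroid steers at every obstacle.

**Clearance needed to remove the trap.** For fixed $b<2$ and large $k$, the centroid traps any given regular divergence (Theorem 4). For fixed $b>2$ and large $k$, JS has no trap at all (Theorem 2). RKL remains trapped whenever $1\le b<(k-1)/\sqrt{2k\log k}$ (Theorem 1). This range grows without bound with the horizon. At $k=1024$ it includes $b=8$.

**The RKL trap is costly and stable.** The next result shows that the trap is far from optimal once $\Delta\gg\sqrt{\log k}$, and that reaching it does not require a symmetric initialization.

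**Proposition 5 (Proof in Appendix F).** *Consider RKL and the simplex expert.*

*(a) $D(\mu_i)\le\log k$ for every $i$, whereas $D(0)\ge\Delta^2/16-\log k$.*

*(b) Fix $\varepsilon\in(0,1)$, let $k$ be sufficiently large, and let $2\le\Delta\le k^{1-\varepsilon}$. Run exact gradient descent with step size $\gamma\in(0,1]$ from any $\theta^{(0)}$ in*
$$\mathcal B=\{\theta:\ \langle\theta,\mu_i-\mu_j\rangle\le\tfrac\varepsilon4\Delta\sqrt{\log k}\ \text{ for all }i,j\}.$$
*Then $|\theta^{(n)}|\le(1-\gamma/2)^n|\theta^{(0)}|$. A draw from $\mathcal N(0,(\varepsilon/10)^2I)$ lies in $\mathcal B$ with probability $1-o(1)$.*

Thus, in a long slalom with fixed clearance, we may perturb the cloned path by independent noise of small constant size at every time step. With high probability, RKL fine-tuning pulls it back onto the obstacles.

## 6 Discussion

For fixed-variance Gaussian policies, we determined how much separation an $f$-divergence needs before all its local minima select a mode. With many modes, RKL needs nearly the square of what JS needs, and no fixed regular divergence needs asymptotically less than JS.

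The comparison is worst-case and asymptotic, and our examples with $k$ modes use dimension of order $k$. It therefore does not conflict with the two-mode experiments of [1]. It shows that their conclusion about local minima does not extend to many modes in general.

The absence of traps also does not imply fast training. At distance $r$ from the modes, the JS derivatives in Lemma 1 carry a factor $N\le\sqrt k\,e^{-r^2/8}$, so the JS landscape is very flat there.

We have not treated learned covariances, state feedback, restricted discriminators or total variation. The leading constant for $\alpha<0$ also remains open.

# Appendix

## A Derivatives of the Divergence

Fix $\theta$. Put $v_i=\mu_i-\theta$, $\delta_{ij}=|v_i-v_j|$ and $r=\min_i|v_i|$. Define
$$b_i=\tfrac12|v_i|^2-\log w_i,\qquad \ell_i(z)=\langle v_i,z\rangle-b_i,\qquad h=\log\sum_ie^{\ell_i},\qquad g_i=e^{\ell_i-h}.$$
Then $h(z)$ is the value of $\log(\rho^*/\rho_\theta)$ at $\theta+z$, and
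$$\nabla h=\sum_ig_iv_i,\qquad \nabla^2h=\sum_{i<j}g_ig_j(v_i-v_j)(v_i-v_j)^\top. \tag{1}$$

Under $\mathbb E$, the vector $Z$ is standard Gaussian with density $\varphi$, and $\xi_1,\xi_2,\dots$ are independent standard normal variables. Put $N=\mathbb E\,\omega(h(Z))$. Let $\nu$ be the law of a pair $(Z,J)$ with density $\omega(h(z))g_i(z)\varphi(z)/N$ at $(z,i)$, and put $p_i=\nu(J=i)$. We number the modes so that $p_1=\max_ip_i$.

**Lemma 1.** *For regular $f$,*
$$\nabla D=-N\sum_ip_iv_i,\qquad \nabla^2D=N\,\mathbb E_\nu[(Z-v_J)Z^\top]. \tag{2}$$
*For the power divergence of order $\alpha$, put $A=\mathbb E_\nu[v_JZ^\top]$. Then*
$$\mathbb E_\nu Z=\alpha\sum_ip_iv_i,\qquad \mathbb E_\nu ZZ^\top=I+\alpha A,\qquad \nabla^2D=N\,(I-(1-\alpha)A). \tag{3}$$

*Proof.* Regularity bounds $f,f',f''$ by powers of $u$ and $1/u$, and $h$ is Lipschitz. We may therefore differentiate under the integral and integrate by parts.

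Put $G(t)=f(e^t)-e^tf'(e^t)$, so that $G'=-\omega$. At a fixed point $x=\theta+z$ we have $\nabla_\theta\rho_\theta=\rho_\theta z$ and $\nabla_\theta\log(\rho^*/\rho_\theta)=-z$. Hence
$$\nabla D=\mathbb E[G(h)Z],\qquad \nabla^2D=\mathbb E[\omega(h)ZZ^\top]+\mathbb E[G(h)(ZZ^\top-I)].$$
Gaussian integration by parts turns the two terms containing $G$ into $-\mathbb E[\omega(h)\nabla h]$ and $-\mathbb E[\omega(h)\nabla h\,Z^\top]$. Since $\mathbb E_\nu[v_J\mid Z]=\nabla h(Z)$, we get (2).

For a power divergence, the density of $Z$ under $\nu$ is proportional to $e^{\alpha h-|z|^2/2}$. Integration by parts gives $\mathbb E_\nu[Z-\alpha\nabla h]=0$ and $\mathbb E_\nu[(Z-\alpha\nabla h)Z^\top]=I$, which yield (3). ∎

At a stationary point $\sum_jp_jv_j=0$, so $v_i=\sum_jp_j(v_i-v_j)$. Consequently
$$|v_i|\le\sum_jp_j\delta_{ij},\qquad \sum_ip_i|v_i|^2=\tfrac12\sum_{i,j}p_ip_j\delta_{ij}^2\ge\tfrac12\Delta^2(1-p_1). \tag{4}$$

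At the centroid of the simplex, permutation symmetry makes the gradient zero and the Hessian a multiple of the identity. When $\Delta\ge2$, the centroid is therefore a trap as soon as $\operatorname{tr}\nabla^2D(0)>0$. There we may write $Z_i=\xi_i-\frac1k\sum_j\xi_j$ under the Gaussian law, and $\langle v_i,Z\rangle=aZ_i$.

We use the following standard facts.

- **F1** [17]. If a probability measure has density $e^{-U}$ with $U-|z|^2/2$ convex, then a $1$-Lipschitz function exceeds its mean by $t\ge0$ with probability at most $e^{-t^2/2}$.
- **F2** [18]. A nonconstant affine function $X$ of a log-concave vector has density at most $1/\operatorname{sd}(X)$. Hence $\mathbb E|X|\ge\operatorname{sd}(X)/4$.
- **F3** [19]. For Lipschitz $F$, $\mathbb E|F(Z)-\mathbb EF(Z)|\le\sqrt{\pi/2}\;\mathbb E|\nabla F(Z)|$.
- **F4** (Sudakov-Fernique [20]). If Gaussian vectors $X,Y$ have the same mean vector and $\operatorname{Var}(X_i-X_j)\ge\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\ge\mathbb E\max_iY_i$.
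- **F5** [21]. For a centered Gaussian vector $X$, $\Pr(\max_i|X_i|\le t)\ge\prod_i\Pr(|X_i|\le t)$.

Finally, $\mathbb E\max_{i\le s}\xi_i$ is at most $\sqrt{2\log s}$ and is asymptotic to it.

## B Traps for Reverse KL and the Outer Powers

*Proof of Theorem 1(a).* For RKL, $N=1$ and $Z$ is standard Gaussian under $\nu$. By (3),
$$\operatorname{tr}\nabla^2D(0)=k-1-\mathbb E_\nu\langle v_J,Z\rangle\ge k-1-a\,\mathbb E\max_iZ_i\ge k-1-\Delta\sqrt{\log k}>0.\qquad∎$$

*Proof of the lower bounds in Theorem 3.* Let $\beta=-\alpha>0$, and consider the centroid of the simplex. Put $\bar h(z)=\log(\frac1k\sum_ie^{az_i})$, which differs from $h$ by a constant. Then
$$\operatorname{tr}A\le\mathbb E_\nu\,a\max_iZ_i\le\mathbb E_\nu\bar h+\log k .$$
The relative entropy of the $Z$-marginal of $\nu$ with respect to the Gaussian is nonnegative. This gives $\beta\,\mathbb E_\nu\bar h\le-\log\mathbb Ee^{-\beta\bar h}$. If $|\xi_i|\le t$ for all $i$, then $\bar h\le2at$. Hence
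$$\mathbb E_\nu\bar h\le2at+\frac k\beta\log\frac1{\Pr(|\xi_1|\le t)} .$$
Choose $t=t(\beta)$ so that the last term is at most $k/(3(1+\beta))$, and take $a=k/(6t(1+\beta))$. For large $k$,
$$(1+\beta)\operatorname{tr}A\le2k/3+(1+\beta)\log k<k-1 .$$
By (3), the centroid is a trap.

For $\alpha\ge1$, take two equally weighted modes $\pm\Delta/2$ on the line, with any $\Delta\ge2$. The point $0$ is stationary. There $zh'(z)\ge0$, so $A\ge0$, and (3) gives $D''(0)\ge N>0$. ∎

## C Ruling Out Traps for Reverse KL and Negative Powers

Throughout this section $\alpha=-\beta\le0$, $k$ is large, $\Delta\ge\sqrt k$, and $\theta$ is a local minimum.

By (3), $A$ is symmetric and $A\preceq I/(1+\beta)$. Its rank is at most $k$, so $\operatorname{tr}A\le k$. Under $\nu$, the vector $Z$ has mean zero and covariance $I-\beta A\succeq I/(1+\beta)$. Its law satisfies the hypotheses of F1 and F2, because $h$ is convex.

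We first turn the trace bound into a bound on the spread of the modes.

**Lemma 2.** *We have*
$$\mathbb E_\nu\Big[\max_i\ell_i(Z)-\sum_ip_i\ell_i(Z)\Big]\le k+\log k, \tag{5}$$
$$\max\{r,\ \Delta(1-p_1)\}\le\sum_{i,j}p_ip_j\delta_{ij}\le16\sqrt{1+\beta}\,k. \tag{6}$$

*Proof.* Pointwise, $\sum_ig_i\ell_i=h+\sum_ig_i\log g_i\ge\max_i\ell_i-\log k$. Since $\mathbb E_\nu Z=0$,
$$\mathbb E_\nu\sum_ig_i\ell_i=\operatorname{tr}A-\sum_ip_ib_i=\operatorname{tr}A+\mathbb E_\nu\sum_ip_i\ell_i .$$
These two relations give (5). Next,
$$\max_i\ell_i-\sum_jp_j\ell_j\ge\sum_{i,j}p_ip_j(\ell_i-\ell_j)_+=\tfrac12\sum_{i,j}p_ip_j|\ell_i-\ell_j| .$$
By F2, $\mathbb E_\nu|\ell_i-\ell_j|\ge\delta_{ij}/(4\sqrt{1+\beta})$. Together with (5) and $k+\log k\le2k$, this gives the right inequality in (6). The left one follows from (4) and $\sum_ip_i^2\le p_1$. ∎

Say that mode $i$ *shadows* mode $j\ne i$ if $|v_j|^2-|v_i|^2>\delta_{ij}^2/2$. Put $\zeta=e^{-\Delta^2/200}$.

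**Lemma 3.**

*(i) If $i$ shadows $j$, then $p_j\delta_{ij}\le\zeta/k$.*

*(ii) Otherwise $\langle v_i,v_i-v_j\rangle\ge\delta_{ij}^2/4$, and so $\delta_{ij}\le4|v_i|$.*

*(iii) If $p_1\ge7/8$, then $|v_1|\le2\zeta$.*

*Proof.* (i) Write $\delta=\delta_{ij}$. We have $g_j\le\min(1,e^{\ell_j-\ell_i})$ and
$$\ell_j-\ell_i\le\langle Z,v_j-v_i\rangle-\delta^2/4+2\log k .$$
Split according to whether the inner product exceeds $\delta^2/8$, and apply F1. This gives $p_j\le e^{-\delta^2/128}+k^2e^{-\delta^2/8}$. The claim follows for large $k$ because $\delta^2\ge\Delta^2\ge k$.

(ii) Use $2\langle v_i,v_i-v_j\rangle=\delta_{ij}^2+|v_i|^2-|v_j|^2$ and Cauchy-Schwarz.

(iii) By (4), (i) and (ii), $|v_1|\le\zeta+4|v_1|(1-p_1)\le\zeta+|v_1|/2$. ∎

*Proof of the upper bound in Theorem 3.* If $\Delta\ge128\sqrt{1+\beta}\,k$, then (6) gives $p_1\ge7/8$. By Lemma 3(iii), $\theta$ is not a trap. ∎

To obtain the sharp threshold for RKL, we show that $p_1$ cannot take intermediate values.

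**Lemma 4.** *For RKL, suppose that $\Delta\ge k/\sqrt{\log k}$ and $|v_1|>2\zeta$. Then $p_1\le C(\log k)^{3/2}/k$ for an absolute constant $C$.*

*Proof.* Since $p_1\ge1/k$, Lemma 3(i) shows that no mode shadows mode $1$. Comparing mode $1$ with a nearest mode gives $|v_1|^2-r^2\le(|v_1|+r)^2/2$. Hence $|v_1|\le3r\le48k$ by (6).

Here $Z$ is standard Gaussian under $\nu$, so integration by parts gives $\mathbb E\nabla^2h=A\preceq I$. Evaluate this in the direction $v_1/|v_1|$. Let $\mathcal U$ be the set of $j\neq1$ that mode $1$ does not shadow. By (1) and Lemma 3(ii),
$$1\ge\sum_{j\in\mathcal U}\mathbb E[g_1g_j]\,\frac{\delta_{1j}^4}{16|v_1|^2}\ge\frac{\Delta^3}{16(48k)^2}\sum_{j\in\mathcal U}\delta_{1j}\,\mathbb E[g_1g_j].$$
For the shadowed modes, use $\mathbb E[g_1g_j]\le p_j$ and Lemma 3(i). Altogether,
$$Q:=\sum_{j\ne1}\delta_{1j}\,\mathbb E[g_1g_j]\le\frac{16(48k)^2}{\Delta^3}+\zeta=O\!\left(\frac{(\log k)^{3/2}}k\right).$$

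We have $\nabla g_1=\sum_jg_1g_j(v_1-v_j)$, so $\mathbb E|\nabla g_1|\le Q$. Also $\mathbb E[g_1(1-g_1)]\le Q$, since $\delta_{1j}\ge1$. By F3,
$$p_1(1-p_1)=\mathbb E[g_1(1-g_1)]+\operatorname{Var}g_1\le Q+\mathbb E|g_1-p_1|\le3Q .$$
Lemma 3(iii) gives $p_1<7/8$, so $p_1\le24Q$. ∎

*Proof of Theorem 1(b).* Suppose that $|v_1|>2\zeta$. By Lemma 4, $s=\lfloor1/p_1\rfloor=k^{1-o(1)}$. A probability vector with entries at most $1/s$ is a convex combination of uniform distributions on sets of size $s$. Write $p$ in this way.

For any such set $S$, apply F4 with $a=\Delta/\sqrt2$:
$$\mathbb E\Big[\max_i\ell_i-\frac1s\sum_{i\in S}\ell_i\Big]\ge\mathbb E\max_{i\in S}(a\xi_i-b_i)+\frac1s\sum_{i\in S}b_i\ge a\,\mathbb E\max_{i\in S}\xi_i .$$
In the last step we evaluated the maximum at the index of the largest $\xi_i$, which is uniform on $S$.

Averaging over $S$ and using (5) gives
$$(1-o(1))\,\Delta\sqrt{\log k}\le k+\log k,$$
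where the $o(1)$ depends only on $k$. For large $k$ this contradicts $\Delta\ge(1+\varepsilon)k/\sqrt{\log k}$. ∎

## D Jensen-Shannon and Powers Between Zero and One

Let $\alpha$ and $\kappa$ be as in Theorem 2. We first show that, at any $\theta$, the vector $Y=Z-\alpha v_J$ concentrates under $\nu$ almost as a standard Gaussian does. Put $\Lambda=\log(12k^3(1+r))$.

**Lemma 5.** *The density of $(Y,J)$ at $(y,i)$ is at most $6k^2(1+r)\,e^{-\kappa(|v_i|^2-r^2)/2}\varphi(y)$.*

*Proof.* In both cases $\omega$ is increasing and $\omega(t)\le e^{\alpha t}$. Since $h\ge\ell_i$,
$$\omega(h)g_i\varphi(z)\le e^{\alpha\ell_i}\varphi(z)=w_i^\alpha e^{-\kappa|v_i|^2/2}\varphi(z-\alpha v_i).$$
It remains to show that $N\ge e^{-\kappa r^2/2}/(6k^2(1+r))$. Let $j$ be a nearest mode, and note that $N\ge\mathbb E\,\omega(\ell_j)$. For a power divergence, this expectation equals $w_j^\alpha e^{-\kappa r^2/2}$.

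For JS, $\omega(\ell_j)\ge w_j/2$ on the event $\langle v_j,Z\rangle\ge r^2/2$. That event has probability at least
$$\Pr(\xi_1\ge r/2)\ge\frac{e^{-r^2/8}}{\sqrt{2\pi}\,(1+r/2)} .$$
In both cases $w_j\ge k^{-2}$ completes the proof. ∎

**Lemma 6.** *Let $P$ be an orthogonal projection of rank $n$. Put $x=(\sum_ip_i|Pv_i|^2)^{1/2}$ and $m=(\mathbb E_\nu|PY|^2)^{1/2}$. Then*
$$|m-\sqrt n|\le3\sqrt\Lambda,\qquad \Big|\tfrac1N\operatorname{tr}(P\nabla^2D)-(m^2-\kappa x^2)\Big|\le2\sqrt\Lambda\,x .$$

*Proof.* Let $F_i$ be $1$-Lipschitz functions with Gaussian means $\bar F_i$. Lemma 5, F1 and a sum over $i$ give
$$\nu(|F_J(Y)-\bar F_J|>t)\le e^{\Lambda-t^2/2}.$$
Integrating this tail bound, $\mathbb E_\nu(F_J(Y)-\bar F_J)^2\le2\Lambda+2\le4\Lambda$.

First take $F_i(y)=|Py|$. Its Gaussian mean lies in $[\sqrt n-1,\sqrt n]$, which gives the first claim.

Next take $F_i(y)=\langle y,Pv_i\rangle/|Pv_i|$, or $0$ if $Pv_i=0$. Cauchy-Schwarz gives $|\mathbb E_\nu\langle Y,Pv_J\rangle|\le2\sqrt\Lambda\,x$. The second claim follows because, by (2),
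$$\tfrac1N\operatorname{tr}(P\nabla^2D)=m^2+(2\alpha-1)\,\mathbb E_\nu\langle Y,Pv_J\rangle-\kappa x^2.\qquad∎$$

*Proof of Theorem 2.* Implicit constants may depend on $\alpha$ and $\varepsilon$.

(a) At the centroid, take $P=I$. Then $n=k-1$ and $x=r=R\le(1-\varepsilon)\sqrt{k/\kappa}$, so $\Lambda=O(\log k)$. Lemma 6 gives
$$\tfrac1N\operatorname{tr}\nabla^2D\ge k-(1-\varepsilon)^2k-O(\sqrt{k\log k})>0 .$$

(b) At a local minimum, $\operatorname{tr}(P\nabla^2D)\ge0$ for every $P$. Lemma 6 then gives $\kappa x^2-2\sqrt\Lambda\,x\le(\sqrt n+3\sqrt\Lambda)^2$, and hence
$$\sqrt\kappa\,x\le\sqrt n+O(\sqrt\Lambda). \tag{7}$$

First let $P$ project onto the span of the $v_i$, so that $n\le k$ and $x\ge r$. Since $\Lambda$ is logarithmic in $1+r$, (7) forces $r=O(\sqrt k)$ and $\Lambda=O(\log k)$. Now (4) and (7) give
$$\tfrac12\Delta^2(1-p_1)\le(1+o(1))\,k/\kappa .$$
By the assumption on $\Delta$, we have $p_1\ge\varepsilon/(1+\varepsilon)$ for large $k$.

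If $v_1=0$ we are done. Otherwise let $P$ project onto the line through $v_1$. Then (7) gives $p_1|v_1|^2=O(\log k)$, so $r\le|v_1|=O(\sqrt{\log k})$. For $j\ne1$ and large $k$, it follows that $|v_j|\ge0.9\,\delta_{1j}$. Lemma 5 now gives $p_j\le k^{O(1)}e^{-0.4\kappa\delta_{1j}^2}$. Since $\delta_{1j}^2\ge\Delta^2\ge k$, (4) yields
$$|v_1|\le\sum_{j\ne1}p_j\delta_{1j}\le e^{-\kappa\Delta^2/4}$$
for large $k$. ∎

## E Traps for Every Regular Divergence

*Proof of Theorem 4(a).* Let $L$ be the Lipschitz constant of $\log\omega$. At the centroid put $u_i=v_i/R$, and note that $R\le2(1-\varepsilon)\sqrt k$. Let $K$ be the index maximizing $\langle Z,u_i\rangle$, and let $Z^\perp$ be the component of $Z$ orthogonal to $u_K$. Then
$$|Z|^2-\langle v_J,Z\rangle\ge|Z^\perp|^2+\langle Z,u_K\rangle^2-R\langle Z,u_K\rangle\ge|Z^\perp|^2-R^2/4 .$$
Let $\mathcal E$ be the event $|Z^\perp|^2<(1-\varepsilon)k$. By (2),
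$$\tfrac1N\operatorname{tr}\nabla^2D\ge(1-\varepsilon)k\,(1-\nu(\mathcal E))-(1-\varepsilon)^2k .$$
It therefore suffices to show that $\nu(\mathcal E)\to0$ uniformly in $R$. By symmetry,
$$\nu(\mathcal E)=\frac{\mathbb E[\omega(h);\,K=1,\ \mathcal E]}{\mathbb E[\omega(h);\,K=1]} .$$

Write $Z=xu_1+y$ with $y\perp u_1$. Under the Gaussian law, $x$ and $y$ are independent, and $y$ is standard in dimension $k-2$. On $\{K=1\}$ we have $x\ge0$, because $\sum_iu_i=0$. On the same event $0\le h-\ell_1\le\log k$, so $\omega(h)$ is within a factor $k^L$ of $W(x):=\omega(Rx-b_1)$.

By the chi-squared tail bound, there is $c=c(\varepsilon)>0$ such that, for large $k$, the numerator is at most
$$k^Le^{-ck}\,\mathbb E[W(x);\,x\ge0].$$

For the denominator, choose a constant $t$ with $\Pr(|\xi_1|\le t)\ge e^{-c/2}$. If $x>t$ and $|\langle y,u_j\rangle|\le t$ for all $j\ne1$, then $K=1$, because $\langle u_1,u_j\rangle<0$. Each $\langle y,u_j\rangle$ has variance at most $1$. By F5, the denominator is at least
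$$k^{-L}e^{-ck/2}\,\mathbb E[W(x);\,x>t].$$

Finally, for $0\le x\le t$ we have $W(x)\varphi(x)\le e^{LRt+2t^2}\,W(x+t)\varphi(x+t)$. Hence
$$\nu(\mathcal E)\le k^{2L}\big(1+e^{LRt+2t^2}\big)e^{-ck/2}.$$
This tends to zero because $R\le2\sqrt k$. ∎

*Proof of Theorem 4(b).* Let $d=\lfloor k/2\rfloor$. In this proof put $R^2=(k-3)/14$, so that $1\le R^2\le(d-1)/7$. Take the $2d$ equally weighted modes $\pm Re_i$ in $\mathbb R^d$. Their separation is $\sqrt2R=\sqrt{(k-3)/7}$. By symmetry, $\nabla D(0)=0$ and $\nabla^2D(0)=\lambda I$. We show that $\lambda>0$.

At $\theta=0$, $e^h$ is proportional to $S=\sum_i\cosh RZ_i$. Put $\psi(x)=Rx\sinh Rx-x^2\cosh Rx$. By (2) and exchangeability,
$$\lambda=\mathbb E\Big[\frac{\omega(h)}S\big((d-1)Z_1^2\cosh RZ_2-\psi(Z_1)\big)\Big].$$
Let $X$ and $Y$ be the larger and the smaller of $|Z_1|$ and $|Z_2|$, and put $s=\cosh RX+\cosh RY$. Symmetrizing in the first two coordinates gives
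$$2\lambda\ge\mathbb E\Big[\frac{\omega(h)}S\big((d-1)sY^2-\psi(X)-\psi(Y)\big)\Big]. \tag{8}$$
Condition on $s,Z_3,\dots,Z_d$. This fixes the positive factor $\omega(h)/S$, which is the only place where $f$ enters. Define $t>0$ by $2\cosh Rt=s$, and put $\tau=\min(t,8^{-1/2})$.

*The negative terms.* Comparing power series gives $\cosh RX\le2\cosh Rt-1\le\cosh(\sqrt2Rt)$, so $X\le\sqrt2\,t$. For $x\ge0$,
$$\frac{\psi(x)}{\cosh Rx}=Rx\tanh Rx-x^2\le R^2\min(\tfrac14,x^2).$$
Hence $\psi(X)+\psi(Y)\le2R^2s\tau^2$.

*The positive term.* Given $s$, the variable $Y$ has density on $(0,t)$ proportional to
$$\varphi(y)\cdot\frac{\varphi(x(y))}{\sinh Rx(y)},\qquad\text{where }\cosh Rx(y)=s-\cosh Ry,\quad x(y)>0 .$$
The second factor increases in $y$, because $x(y)$ decreases. Therefore
$$\mathbb E[Y^2\mid s]\ge\mathbb E\big[\xi_1^2\,\big|\,|\xi_1|\le t\big]\ge\mathbb E\big[\xi_1^2\,\big|\,|\xi_1|\le\tau\big]\ge\tfrac13e^{-1/16}\tau^2>\tfrac27\tau^2 .$$

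Since $R^2\le(d-1)/7$, the conditional expectation of the integrand in (8) is strictly positive. Thus $\lambda>0$. ∎

## F Cost and Basin of the Reverse KL Trap

*Proof of Proposition 5.* (a) From $\rho^*\ge\rho_{\mu_i}/k$ we get $D(\mu_i)\le\log k$. At the centroid, Jensen's inequality gives
$$D(0)=-\mathbb Eh\ge-2\log\mathbb Ee^{h/2}\ge-2\log\sum_i\mathbb Ee^{\ell_i/2}=R^2/4-\log k .$$
The claim follows since $R\ge\Delta/2$.

(b) Work in the coordinates of $\mathbf 1^\perp\subset\mathbb R^k$. Put $\eta=\varepsilon/4$ and $t=\eta\sqrt{2\log k}$. Then $\mathcal B$ is the convex set $\{\theta:\max_{i,j}(\theta_i-\theta_j)\le t\}$. Let $\sigma_i(x)=e^{ax_i}/\sum_je^{ax_j}$. We have $g_i=\sigma_i(\xi+\theta)$, and Lemma 1 gives
$$\nabla D=\theta-a(p-\mathbf 1/k),\qquad \nabla^2D=I-M,\qquad M=a^2\,\mathbb E[\operatorname{diag}(g)-gg^\top].$$

For $\theta\in\mathcal B$, a change of measure, Hölder's inequality and $\mathbb E\sigma_i(\xi)=1/k$ give
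$$p_i\le\mathbb E\sigma_i(\xi+te_i)=\mathbb E\big[\sigma_i(\xi)e^{t\xi_i-t^2/2}\big]\le k^{-(1-\eta)}e^{t^2/(2\eta)}=k^{-1+\varepsilon/2}.$$
Thus $ap_i\le k^{-\varepsilon/2}$, and $a(p-\mathbf 1/k)\in\mathcal B$ for large $k$. A gradient step is a convex combination of this point and $\theta$, so it stays in $\mathcal B$.

The matrix $M$ is positive semidefinite, with zero row sums and nonpositive off-diagonal entries. Hence $\|M\|\le2\max_iM_{ii}$. Integrating by parts and splitting at $\xi_i=\sqrt{2\log k}$,
$$M_{ii}=a\,\mathbb E[\xi_ig_i]\le a\big(p_i\sqrt{2\log k}+1/k\big)=o(1).$$
So $\frac12I\preceq\nabla^2D\preceq I$ on $\mathcal B$ for large $k$. Since $0\in\mathcal B$ and $\nabla D(0)=0$, each step multiplies $|\theta|$ by at most $1-\gamma/2$.

For the random initialization, $\theta_i-\theta_j=\frac\varepsilon{10}(\xi_i-\xi_j)$. All these differences are at most $t$ when $\max_i|\xi_i|\le\sqrt{2\log k}$, an event of probability $1-o(1)$. ∎
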